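\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ex}[2]{\exp^{-1}_{#1}#2}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\title{An anchored projection algorithm for set-valued variational inequalities on arbitrary Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The extragradient method of Batista, Bento and Ferreira solves variational inequalities for point-to-set monotone vector fields on Hadamard manifolds whose half-spaces are convex. We give an explicit method that converges on every Hadamard manifold. It uses one arbitrary element of the vector field per step, needs no information on the curvature, and converges to the solution nearest to the starting point. Suppose that the feasible set has diameter at most $D$, the field is bounded by $G$ and the curvature is at least $-\kappa^2$. Then we find an $\epsilon$-solution with $O((1+\kappa D+\ln^2(GD/\epsilon))G^2D^2/\epsilon^2)$ evaluations. This is optimal among deterministic methods, uniformly in the dimension, up to the additive logarithmic term. In hyperbolic space we remove that term. We also show that the gap function need not be convex, which answers a question of the same authors.\\

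\noindent
{\bf Keywords:} Variational inequality; Hadamard manifolds; monotone vector field; gap function; oracle complexity.
\end{abstract}

\section{Introduction}

Monotone variational inequalities give a common description of convex minimization, saddle point problems and equilibria of games. When the data are not differentiable, the underlying operator is point-to-set. When the variables lie in a curved space, such as hyperbolic space or the cone of positive definite matrices, the operator becomes a vector field. Two standard tools are then lost: half-spaces need not be convex, and the functions $p\mapsto\langle v,\ex{q}{p}\rangle$ are no longer affine.

The problem was formulated on Hadamard manifolds by N\'emeth \cite{Nemeth}, and its multivalued version was studied by Li and Yao \cite{LiYao}. Building on \cite{FLN,IusemPerez}, Batista, Bento and Ferreira \cite[Theorem~3.1]{BBF} proved the convergence of an extragradient algorithm for an everywhere defined maximal monotone vector field $X$. Their theorem assumes that all the sets
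\begin{equation}\label{eq:half}
\{x\in M~:~\langle v,\ex{y}{x}\rangle\le 0\},\qquad y\in M,\quad v\in T_yM,
\end{equation}
are convex. This holds in constant curvature and in dimension two, but not in general. Each of their iterations also has to find a special element of an enlargement $X^\epsilon(p)$, and no rate is obtained.

Convexity of \eqref{eq:half} is still assumed for the recent hybrid method of \cite{LSV}, while \cite{DFLU} replaces these sets by horoballs in minimization problems. Proximal methods \cite{BBF16,BFP,LLM} avoid the assumption, but require a regularized inclusion to be solved, exactly or approximately, at each step. Rates are known for single-valued Lipschitz fields \cite{Hu} and for convex-concave saddle functions \cite{JLV,RMP}. We know of no bound on the number of evaluations for a general point-to-set monotone field.

Here we remove the assumption on \eqref{eq:half}, dispense with the enlargement, and determine the complexity up to a logarithmic term. Theorem~\ref{th:main} gives convergence, with a rate, on every Hadamard manifold. The feasible set may be unbounded, the curvature may tend to $-\infty$ arbitrarily fast, and $X$ need only be defined on the feasible set. For a compact feasible set, write $\zeta=1+\kappa D$ and $\sigma=GD/\epsilon$, with the notation of the abstract. An $\epsilon$-solution in the sense of \cite{BBF} can be found with $O((\zeta+\ln^2\sigma)\sigma^2)$ evaluations in general, and with $O(\zeta\sigma^2)$ evaluations in hyperbolic space, where this order is also necessary (Theorems~\ref{th:upper}--\ref{th:lower}). Our algorithm differs from that of \cite{BBF}, and we make no claim about their iteration when the sets \eqref{eq:half} are not convex.

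Several ingredients come from earlier work. The inner iteration combines the anchoring of Halpern \cite{Halpern} with iterative regularization as in Bruck \cite{Bruck}, and its analysis uses a comparison inequality of Zhang and Sra \cite{ZhangSra}. Geometrically increasing regularization was used in linear spaces by Allen-Zhu \cite{AllenZhu}, Davis and Drusvyatskiy \cite{DD}, and Chen and Luo \cite{ChenLuo} to obtain nearly stationary points. We use a variant of this idea in place of the classical averaging argument \cite{Nemirovski}, which relies on the linear structure. Our lower bound is a reduction to the lower bound for convex minimization due to Wu et al.\ \cite{Wu} and, independently, Criscitiello \cite{Cris}, both of which build on \cite{CB}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:res} shows how to approximate resolvents by explicit steps. The algorithm and its convergence are the subject of Section~\ref{sec:alg}, and complexity is treated in Section~\ref{sec:comp}. Section~\ref{sec:conc} contains the example of a nonconvex gap function.

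\subsection{Notation and terminology}\label{sec:not}

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $B(p,r)$ is a closed ball. We write $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. The following facts are standard; see \cite{BH,LLM}. For $p,q,x\in M$,
\begin{equation}\label{eq:cos}
\|\ex{x}{p}-\ex{x}{q}\|^2=d^2(x,p)+d^2(x,q)-2\ip{\ex{x}{p}}{\ex{x}{q}}\le d^2(p,q),
\end{equation}
and, for $t\in[0,1]$,
\begin{equation}\label{eq:cn}
d^2\big(\exp_p(t\ex{p}{q}),x\big)\le(1-t)d^2(p,x)+t\,d^2(q,x)-t(1-t)d^2(p,q).
\end{equation}
Let $C\subset M$ be nonempty, closed and convex. Its normal cone at $p\in C$ is
\[
N_C(p):=\{w\in T_pM~:~\langle w,\ex{p}{q}\rangle\le0,~q\in C\}.
\]
The metric projection $P_C$ is nonexpansive, and $p=P_C(x)$ satisfies $\ex{p}{x}\in N_C(p)$.

A multivalued vector field $X$ is {\it monotone} on $C$ if
\begin{equation}\label{eq:mon}
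\ip{u}{\ex{p}{q}}+\ip{v}{\ex{q}{p}}\le0,\qquad p,q\in C,\quad u\in X(p),\quad v\in X(q).
\end{equation}
In this case $A_C:=X+N_C$ is also monotone on $C$, and $X(p)\subset A_C(p)$ for $p\in C$. The problem $\mathrm{VIP}(X,C)$ asks for $p\in C$ and $u\in X(p)$ with $\langle u,\ex{p}{q}\rangle\ge0$ for all $q\in C$. Thus its solution set is
\[
S^*(X,C)=\{p\in C~:~0\in A_C(p)\}.
\]
An {\it evaluation} of $X$ at $p$ returns one element of $X(p)$, over which the algorithm has no control.

\begin{definition}
The field $X$ is regular on $C$ if it is monotone on $C$, its values on $C$ are nonempty and convex, and its graph over each compact subset of $C$ is compact in $TM$.
\end{definition}

\begin{lemma}\label{lem:step}
Let $C$ be compact and convex, with diameter at most $D$. Suppose that the sectional curvature is at least $-\kappa^2$ on $C^+:=\{x:d(x,C)\le2D\}$, where $\kappa\ge0$. Then, for $x,y\in C$ and $\xi\in T_xM$,
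\[
d^2(P_C(\exp_x\xi),y)\le d^2(x,y)-2\ip{\xi}{\ex{x}{y}}+(1+\kappa d(x,y))\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
If $\|\xi\|>2D$, the right-hand side is at least $(\|\xi\|-d(x,y))^2\ge D^2$, and the claim follows. Otherwise, the triangle with vertices $x$, $y$, $\exp_x\xi$ lies in the compact convex set $C^+$, which is an Alexandrov space of curvature at least $-\kappa^2$. By \cite{ZhangSra}, a triangle in such a space with sides $a,b,c$ and angle $\alpha$ opposite to $a$ satisfies
\[
a^2\le \kappa c\coth(\kappa c)\,b^2+c^2-2bc\cos\alpha,
\]
where $t\coth t:=1$ at $t=0$. Take $b=\|\xi\|$ and $c=d(x,y)$, and use $t\coth t\le1+t$ and the nonexpansiveness of $P_C$.
\end{proof}

\section{The explicit approximation of resolvents}\label{sec:res}

In this section $C$ is nonempty, compact and convex, and $X$ is regular on $C$. We call $D>0$, $G>0$ and $\kappa\ge0$ {\it admissible for $C$} if $D$ and $\kappa$ are as in Lemma~\ref{lem:step} and $\|u\|\le G$ for all $p\in C$, $u\in X(p)$. Such constants exist by compactness. We fix them and put $\zeta:=1+\kappa D$.

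The first lemma collects properties of resolvents that are essentially known; compare \cite{LLM,LLMW,LiYao}. We prove them in the form needed here.

\begin{lemma}\label{lem:res}
For $a\in C$ and $\lambda>0$ there is a unique $y=:J^C_\lambda(a)\in C$ with $\lambda^{-1}\ex{y}{a}\in A_C(y)$. For all $x\in C$ and $w\in A_C(x)$, it satisfies
\begin{align}
2\lambda\ip{w}{\ex{x}{y}}&\le d^2(a,x)-d^2(a,y)-d^2(x,y),\label{eq:res1}\\
d^2(a,y)&\le d^2(a,x)+\lambda^2\|w\|^2.\label{eq:res2}
\end{align}
Moreover, $S^*(X,C)$ has a unique point nearest to $a$, and $J^C_\lambda(a)$ converges to it as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
The field $Z(x):=\lambda X(x)-\ex{x}{a}$ has nonempty convex values and compact graph over $C$. For each $m$, cover $C$ by finitely many open balls of radius $1/m$ with centers $x_i\in C$. Take a subordinate partition of unity $\{\varphi_i\}$ and vectors $z_i\in Z(x_i)$, and let $Z_m(x):=\sum_i\varphi_i(x)P_{x_ix}z_i$. The set $C$ is a retract of a closed ball, so Brouwer's theorem gives a fixed point $y_m$ of $x\mapsto P_C(\exp_x(-Z_m(x)))$. Thus $-Z_m(y_m)\in N_C(y_m)$.

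By Carath\'eodory's theorem, $Z_m(y_m)$ is a convex combination of $\dim M+1$ vectors $P_{x_iy_m}z_i$ with $d(x_i,y_m)<1/m$. Hence, along a subsequence, $y_m\to y$ and $Z_m(y_m)\to z\in Z(y)$, with $-z\in N_C(y)$. This proves existence.

The monotonicity of $A_C$ gives $\lambda\langle w,\ex{x}{y}\rangle\le-\langle\ex{y}{a},\ex{y}{x}\rangle$, and \eqref{eq:res1} follows from \eqref{eq:cos}. If $y'$ is a second solution, take $x=y'$ and $w=\lambda^{-1}\ex{y'}{a}$ in \eqref{eq:res1}. Then \eqref{eq:cos} gives $2d^2(y,y')\le0$. Inequality \eqref{eq:res2} follows from \eqref{eq:res1}, because $2\lambda\|w\|d(x,y)-d^2(x,y)\le\lambda^2\|w\|^2$.

Finally, let $\bar y$ be a cluster point of $J^C_\lambda(a)$ as $\lambda\to\infty$. The graph of $X$ over $C$ is compact and that of $N_C$ is closed, so $0\in A_C(\bar y)$. Taking $w=0$ in \eqref{eq:res1}, we get $d^2(a,\bar y)+d^2(\bar y,x)\le d^2(a,x)$ for all $x\in S^*(X,C)$. So $\bar y$ is the unique solution nearest to $a$, and convergence follows by compactness.
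\end{proof}

Given $a\in C$, $\lambda>0$ and an integer $m\ge1$, set $x_1:=a$. For $j=1,\dots,m$, take any $u_j\in X(x_j)$ and define
\begin{equation}\label{eq:T}
x_j':=P_C\Big(\exp_{x_j}\big(-\tfrac{\lambda}{j}u_j\big)\Big),\qquad
x_{j+1}:=\exp_{x_j'}\Big(\tfrac1{j+1}\ex{x_j'}{a}\Big).
\end{equation}
We denote $x_{m+1}$ by $\mathcal T(C,a,\lambda,m)$. All statements below hold for every choice of the vectors $u_j$.

\begin{lemma}\label{lem:T}
The point $p=\mathcal T(C,a,\lambda,m)$ satisfies
\[
d^2(p,J^C_\lambda(a))\le\frac{\lambda^2G^2}{m}\min\Big\{\zeta,~1+2\kappa\lambda G\sqrt{\zeta/m}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $y:=J_\lambda^C(a)$, $d_j:=d(x_j,y)$ and $b_j:=d(x_j,a)$. Lemma~\ref{lem:step} and \eqref{eq:res1}, with $x=x_j$ and $w=u_j$, give
\[
j^2d^2(x_j',y)\le j(j-1)d_j^2+jb_j^2-j\,d^2(a,y)+(1+\kappa d_j)\lambda^2G^2 .
\]
Since $b_{j+1}=\frac{j}{j+1}d(a,x_j')$, inequality \eqref{eq:cn} gives
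\[
j(j+1)d_{j+1}^2\le j^2d^2(x_j',y)+j\,d^2(a,y)-(j+1)b_{j+1}^2 .
\]
Adding these, we see that $E_j:=j(j-1)d_j^2+jb_j^2$ satisfies $E_{j+1}\le E_j+(1+\kappa d_j)\lambda^2G^2$. As $E_1=0$,
\begin{equation}\label{eq:tele}
j(j+1)d_{j+1}^2\le\lambda^2G^2\sum_{i=1}^j(1+\kappa d_i),\qquad j=1,\dots,m.
\end{equation}
Using $d_i\le D$, we obtain $d_j\le\lambda G\sqrt{\zeta/j}$ for $2\le j\le m+1$, which implies the first bound. The same estimate holds for $j=1$, by \eqref{eq:res2} with $x=a$ and $w=u_1$. Hence $\sum_{i\le m}d_i\le2\lambda G\sqrt{\zeta m}$, and \eqref{eq:tele} with $j=m$ gives the second bound.
\end{proof}

Next we chain these approximations with decreasing parameters. Given also an integer $L\ge1$, set $a_0:=a$ and, for $\ell=0,\dots,L-1$,
\begin{equation}\label{eq:U}
\lambda_\ell:=4^{-\ell}\lambda,\qquad m_\ell:=\big\lceil m(2^{-\ell}+1/L)\big\rceil,\qquad a_{\ell+1}:=\mathcal T(C,a_\ell,\lambda_\ell,m_\ell).
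\end{equation}
We denote $a_L$ by $\mathcal U(C,a,\lambda,m,L)$. Its computation takes between $m$ and $3m+L$ evaluations.

\begin{theorem}\label{th:U}
Let $p=\mathcal U(C,a,\lambda,m,L)$, $\Delta:=\lambda G\sqrt{\zeta/m}$ and $x^*\in S^*(X,C)$. Then
\begin{equation}\label{eq:U1}
d(p,x^*)\le d(J^C_\lambda(a),x^*)+2\Delta,
\end{equation}
and there are $y\in C$ and $w\in A_C(y)$ such that
\begin{equation}\label{eq:U2}
d(p,y)\le2^{1-L}\Delta,\qquad \|w\|^2\le\frac{d^2(a,x^*)}{\lambda^2}+\frac{16G^2(L^2+7\kappa\Delta)}{m}.
\end{equation}
\end{theorem}
\begin{proof}
Let $y_\ell:=J^C_{\lambda_\ell}(a_\ell)$, $w_\ell:=\lambda_\ell^{-1}\ex{y_\ell}{a_\ell}\in A_C(y_\ell)$ and $e_\ell:=d(a_{\ell+1},y_\ell)$. We have $m_\ell\ge2^{-\ell}m$ and $m_\ell\ge m/L$. In particular $\lambda_\ell G\sqrt{\zeta/m_\ell}\le2^{-3\ell/2}\Delta$, and the two bounds of Lemma~\ref{lem:T} yield
\begin{equation}\label{eq:e}
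e_\ell\le2^{-3\ell/2}\Delta,\qquad
\frac{e_\ell^2}{\lambda_\ell^2}\le\frac{G^2}{m_\ell}\big(1+2\kappa\Delta2^{-3\ell/2}\big)\le\frac{G^2}{m}\big(L+2\kappa\Delta2^{-\ell/2}\big).
\end{equation}
By \eqref{eq:res1} with $w=0$, we have $d(y_\ell,x^*)\le d(a_\ell,x^*)$. Therefore $d(a_L,x^*)\le d(y_0,x^*)+\sum_\ell e_\ell$, which gives \eqref{eq:U1}.

Now apply \eqref{eq:res2} to $y_0$ with the pair $(x^*,0)$, and to $y_{\ell+1}$ with the pair $(y_\ell,w_\ell)$. This gives
\[
\|w_0\|^2\le\frac{d^2(a,x^*)}{\lambda^2},\qquad
\|w_{\ell+1}\|^2\le\|w_\ell\|^2+\frac{16e_\ell^2}{\lambda_\ell^2},\quad 0\le\ell\le L-2.
\]
Sum these inequalities, and use \eqref{eq:e} and $2\sum_{\ell\ge0}2^{-\ell/2}<7$. We obtain \eqref{eq:U2} with $y=y_{L-1}$ and $w=w_{L-1}$.
\end{proof}

\begin{corollary}\label{cor:U}
Let $a\in C$, $0<\eta\le G$ and $0<\delta\le D$, and take
\[
L=1+\lceil\log_2(D/\delta)\rceil,\qquad m=\big\lceil(113\zeta+16L^2)G^2/\eta^2\big\rceil,\qquad\lambda=(D/G)\sqrt{m/\zeta}.
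\]
Then $p=\mathcal U(C,a,\lambda,m,L)$ takes at most $4m$ evaluations, and there are $y\in C$ and $w\in A_C(y)$ with $d(p,y)\le\delta$ and $\|w\|\le\eta$.
\end{corollary}
\begin{proof}
Here $L\le m$ and $\Delta=D$. The bound on $\|w\|^2$ in \eqref{eq:U2} is at most $G^2(\zeta+16L^2+112\kappa D)/m\le\eta^2$.
\end{proof}

\section{An anchored projection algorithm for variational inequality}\label{sec:alg}

We now consider $\mathrm{VIP}(X,\Omega)$ for a possibly unbounded set $\Omega$, under the following assumptions:
\begin{itemize}
\item[{\bf H1.}] $\Omega\subset M$ is nonempty, closed and convex;
\item[{\bf H2.}] $X$ is regular on $\Omega$.
\end{itemize}

\begin{remark}
Assumptions A1 and A2 of \cite{BBF} consist of {\bf H1} and the requirement that $X$ be maximal monotone with domain $M$. They imply {\bf H2}. Indeed, maximality and \eqref{eq:mon} show that the values of $X$ are convex and its graph is closed, and such a field is locally bounded by \cite{LLM}. Assumption A4 of \cite{BBF}, the convexity of the sets \eqref{eq:half}, is not made here.
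\end{remark}

The growth of the field and of the curvature at infinity is unknown. For this reason, each iteration first makes some short runs to choose a ball, and then applies \eqref{eq:U} in that ball.

\medskip
\hrule
\smallskip
\noindent{\bf Anchored projection algorithm}
\smallskip
\hrule
\medskip
\noindent{\bf 1.} {\sc Initialization:} Take $p^0\in\Omega$, and write $\Omega_i:=\Omega\cap B(p^0,2^i)$ for $i=0,1,\dots$.

\noindent{\bf 2.} {\sc Iterative step:} For $k=1,2,\dots$,
\begin{itemize}
\item[{\bf (a)}] {\it Selection of the radius:} Compute
\[
z^{k,i}:=\mathcal T(\Omega_i,p^0,k,2^k),\qquad i=0,\dots,k.
\]
Let $i(k)$ be the least $i\le k$ with $d(p^0,z^{k,i})\le2^{i-1}$. If there is none, let $i(k):=k$.
\item[{\bf (b)}] {\it Definition of $p^k$:} Set
\[
p^k:=\mathcal U\big(\Omega_{i(k)},\,p^0,\,2^k/k,\,4^k,\,k\big).
\]
\end{itemize}
\hrule
\medskip

Iteration $k$ takes at most $(k+1)2^k+3\cdot4^k+k\le5\cdot4^k$ evaluations. So the total number $n_k$ of evaluations made up to the computation of $p^k$ satisfies
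\begin{equation}\label{eq:nk}
4^k\le n_k\le7\cdot4^k .
\end{equation}
Let $r_0:=d(p^0,S^*(X,\Omega))$, with $r_0=+\infty$ if there is no solution.

\begin{lemma}\label{lem:radius}
If $r_0=+\infty$, then $i(k)\to\infty$. Otherwise, $S^*(X,\Omega)$ has a unique point $p^*$ nearest to $p^0$, and:
\begin{enumerate}
\item[(i)] if $r_0<2^i$, then $p^*\in S^*(X,\Omega_i)$ and $J_\lambda^{\Omega_i}(p^0)\to p^*$ as $\lambda\to\infty$;
\item[(ii)] $2r_0\le2^{i(k)}\le\max\{1,4r_0\}$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the convexity of $\Omega$,
\begin{equation}\label{eq:loc}
N_{\Omega_i}(y)=N_\Omega(y)\qquad\text{if }y\in\Omega\text{ and }d(p^0,y)<2^i .
\end{equation}
Hence a solution of $\mathrm{VIP}(X,\Omega_i)$ in the open ball solves $\mathrm{VIP}(X,\Omega)$. Conversely, $S^*(X,\Omega)\cap\Omega_i\subset S^*(X,\Omega_i)$. Let $\bar p_i$ be the point of $S^*(X,\Omega_i)$ nearest to $p^0$, given by Lemma~\ref{lem:res}. These two observations show that $d(p^0,\bar p_i)=\min\{r_0,2^i\}$. They also show that, if $r_0<2^i$, then $\bar p_i$ is the unique point of $S^*(X,\Omega)$ nearest to $p^0$. This gives $p^*$ and item (i).

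Fix $i$. By Lemma~\ref{lem:T}, $d(z^{k,i},J_k^{\Omega_i}(p^0))=O(k2^{-k/2})$. So $z^{k,i}\to\bar p_i$, and
\[
\lim_{k\to\infty}d(p^0,z^{k,i})=\min\{r_0,2^i\}.
\]
Thus, for all large $k$, the index $i$ passes the test in step (a) if $r_0<2^{i-1}$, and fails it if $r_0>2^{i-1}$. If $r_0=+\infty$, this gives $i(k)\to\infty$. Otherwise, let $i^*$ be the least $i\ge0$ with $r_0<2^{i-1}$, so that $2^{i^*}\le\max\{1,4r_0\}$. Applying the preceding conclusion to the finitely many indices $i\le i^*$ gives (ii).
\end{proof}

\begin{lemma}\label{lem:gap}
Let $p,y,q\in\Omega$, $w\in A_\Omega(y)$ and $v\in X(q)$. Then
\[
\ip{v}{\ex{q}{p}}\le\|w\|\,d(q,y)+\|v\|\,d(p,y).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cos}, the left-hand side is at most $\langle v,\ex{q}{y}\rangle+\|v\|d(p,y)$. By the monotonicity of $A_\Omega$, we have $\langle v,\ex{q}{y}\rangle\le-\langle w,\ex{y}{q}\rangle\le\|w\|d(q,y)$.
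\end{proof}

\begin{theorem}\label{th:main}
Let $M$ be any Hadamard manifold, and assume {\bf H1} and {\bf H2}. Then $\mathrm{VIP}(X,\Omega)$ has a solution if and only if $\{i(k)\}$ is bounded. In that case, $\{p^k\}$ converges to the solution $p^*$ nearest to $p^0$.

Moreover, let $G>0$ bound the norm of $X$ on $\Omega\cap B(p^0,\max\{1,4r_0\})$. For all large $k$ there are $y^k\in\Omega$ and $w^k\in X(y^k)+N_\Omega(y^k)$ such that
\begin{equation}\label{eq:rate}
d(p^k,y^k)\le2^{-k}\le\frac{3}{\sqrt{n_k}},\qquad\|w^k\|\le2(r_0+5G)\frac{\ln n_k}{\sqrt{n_k}} .
\end{equation}
Consequently, for each bounded set $K\subset\Omega$ there is $c_K>0$ such that
\begin{equation}\label{eq:rategap}
\sup_{q\in K,\,v\in X(q)}\ip{v}{\ex{q}{p^k}}\le c_K\frac{\ln n_k}{\sqrt{n_k}},\qquad k=1,2,\dots.
\end{equation}
\end{theorem}
\begin{proof}
The first assertion is contained in Lemma~\ref{lem:radius}. Suppose that a solution exists, and let $k$ be large enough for item (ii) of that lemma to hold. Then $i(k)$ ranges over a finite set of indices $i$, all with $r_0<2^i$. Choose $D$ and $\kappa$ such that $D,G,\kappa$ are admissible for all the corresponding sets $\Omega_i$. We apply Theorem~\ref{th:U} with $x^*=p^*$. The parameters of step (b) give $\Delta=\Delta_k:=G\sqrt\zeta/k$, which tends to $0$. By \eqref{eq:U1} and Lemma~\ref{lem:radius}(i),
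\[
d(p^k,p^*)\le d\Big(J^{\Omega_{i(k)}}_{2^k/k}(p^0),p^*\Big)+2\Delta_k\longrightarrow0 .
\]

For large $k$ we have $2\Delta_k\le1$ and $112\kappa\Delta_k\le9k^2$. Then \eqref{eq:U2} provides $y^k$ and $w^k\in A_{\Omega_{i(k)}}(y^k)$ with
\[
d(p^k,y^k)\le2^{-k},\qquad\|w^k\|^2\le(r_0^2+25G^2)\,k^24^{-k}.
\]
Since $y^k\to p^*$, eventually $d(p^0,y^k)<r_0+1/2\le2^{i(k)}$, and then $w^k\in A_\Omega(y^k)$ by \eqref{eq:loc}. By \eqref{eq:nk}, $2^{-k}\le\sqrt{7/n_k}$ and $k\le\ln n_k/\ln4$, which gives \eqref{eq:rate}. As $X$ is bounded on $K$, Lemma~\ref{lem:gap} yields \eqref{eq:rategap} for large $k$. Increasing $c_K$ covers the remaining indices.
\end{proof}

\begin{remark}
The constants in \eqref{eq:rate} do not involve the curvature, although the index from which \eqref{eq:rate} holds depends on the problem. The bounds of the next section are not asymptotic.
\end{remark}

\section{The complexity of approximate solutions}\label{sec:comp}

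As in \cite{BBF}, a point $p\in\Omega$ is an {\it $\epsilon$-solution} if $h(p)\le\epsilon$, where $h$ is the gap function
\[
h(p):=\sup_{q\in\Omega,\,v\in X(q)}\ip{v}{\ex{q}{p}}.
\]
In this section {\bf H1} and {\bf H2} hold, $\Omega$ is compact, and admissible constants $D,G,\kappa$ for $\Omega$ are given. We let $0<\epsilon\le GD$ and write
\[
\zeta:=1+\kappa D,\qquad\sigma:=GD/\epsilon .
\]
All implied constants are absolute; in particular, they do not depend on the dimension.

\begin{theorem}\label{th:upper}
The point $p$ of Corollary~\ref{cor:U}, with $C=\Omega$, $\eta=\epsilon/(2D)$ and $\delta=\epsilon/(2G)$, is an $\epsilon$-solution. It is obtained with $O((\zeta+\ln^2\sigma)\sigma^2)$ evaluations.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gap} gives $h(p)\le\eta D+G\delta=\epsilon$. The count follows from $G/\eta=D/\delta=2\sigma$.
\end{proof}

In hyperbolic space, the stages of \eqref{eq:U} at scales below $1/\kappa$ can be replaced by a single average. We use the hyperboloid model of curvature $-1$, with Lorentz product $[\cdot,\cdot]$. For $v\in T_qM$ and $d=d(q,x)$,
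\begin{equation}\label{eq:lor}
\cosh d=-[x,q],\qquad\ip{v}{\ex{q}{x}}=\frac{d}{\sinh d}\,[v,x],
\end{equation}
where $d/\sinh d:=1$ at $d=0$. The same linear structure underlies the cutting plane method of \cite{CMB}. The next lemma adapts the Euclidean averaging argument to it.

\begin{lemma}\label{lem:avg}
Let $M$ have constant curvature $-1$, and let $C$ be compact and convex, with diameter at most $\rho\in(0,1/2]$. Let $Y$ be monotone on $C$, with nonempty values of norm at most $H>0$. Then $m$ evaluations of $Y$ produce a point $p\in C$ such that
\[
\ip{v}{\ex{q}{p}}\le2\rho H/\sqrt m,\qquad q\in C,\quad v\in Y(q).
\]
\end{lemma}
\begin{proof}
Let $t:=\rho/(H\sqrt m)$, $x_1\in C$ and $x_{j+1}:=P_C(\exp_{x_j}(-tu_j))$, where $u_j\in Y(x_j)$. In the ambient linear space, define
\[
\bar x:=\frac1m\sum_{j=1}^mx_j,\qquad p:=\frac{\bar x}{\sqrt{-[\bar x,\bar x]}}.
\]
By \eqref{eq:lor}, $-[\bar x,\bar x]\ge1$. The cone over $C$ is convex, so $p\in C$.

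Fix $q\in C$ and $v\in Y(q)$. The function $g(s):=\cosh d(\exp_{x_j}(-stu_j),q)$ satisfies $g'(0)=t[u_j,q]$ and $g''=t^2\|u_j\|^2g$. On $[0,1]$ we have $g\le\cosh(2\rho)\le2$. Also, \eqref{eq:mon} and \eqref{eq:lor} give $[u_j,q]\le-[v,x_j]$. By Taylor's formula and the nonexpansiveness of $P_C$,
\[
\cosh d(x_{j+1},q)\le\cosh d(x_j,q)-t[v,x_j]+t^2H^2 .
\]
Summing over $j$ gives $mt[v,\bar x]\le\cosh\rho-1+\rho^2\le2\rho^2$, that is, $[v,\bar x]\le2\rho H/\sqrt m$. By \eqref{eq:lor}, $\langle v,\ex{q}{p}\rangle$ equals $[v,\bar x]$ times a factor in $(0,1]$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:hyp}
If $M$ has constant curvature $-\kappa^2<0$, then an $\epsilon$-solution can be found with $O(\zeta\sigma^2)$ evaluations.
\end{theorem}
\begin{proof}
Rescaling the metric changes neither $\zeta$ nor $\sigma$, so we may assume $\kappa=1$. Put
\[
\eta:=\frac{\epsilon}{5D},\qquad r:=\frac{D}{16\zeta},\qquad\mu:=\frac r\eta .
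\]
Let $a$ be the output of Corollary~\ref{cor:U} for $C=\Omega$, this $\eta$ and $\delta=r$. Here $L=1+\lceil\log_2(16\zeta)\rceil$, so $L^2=O(\zeta)$ and the cost is $O(\zeta\sigma^2)$. By \eqref{eq:res2}, the point $y:=J_\mu^\Omega(a)$ satisfies $d^2(a,y)\le r^2+\mu^2\eta^2=2r^2$.

Let $C':=\Omega\cap B(a,4r)$ and $Y(x):=X(x)-\mu^{-1}\ex{x}{a}$. The set $C'$ contains $y$ and has diameter at most $8r\le1/2$. On it, $Y$ is bounded by $G+4\eta\le2G$. From \eqref{eq:mon} and two applications of \eqref{eq:cos},
\begin{equation}\label{eq:strong}
\ip{u}{\ex{x}{q}}+\ip{v}{\ex{q}{x}}\le-d^2(x,q)/\mu,\qquad x,q\in C',\quad u\in Y(x),\quad v\in Y(q).
\end{equation}
Lemma~\ref{lem:avg}, with $m=\lceil(128G/\eta)^2\rceil=O(\sigma^2)$, yields $p\in C'$ such that
\begin{equation}\label{eq:Ygap}
\ip{v}{\ex{q}{p}}\le\eta r/4,\qquad q\in C',\quad v\in Y(q).
\end{equation}

We first locate $p$. Let $q$ be the midpoint of $p$ and $y$, and let $v\in Y(q)$. By the definition of $y$, some $u\in Y(y)$ satisfies $\langle u,\ex{y}{q}\rangle\ge0$. Then \eqref{eq:strong} and \eqref{eq:Ygap} give
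\[
\frac{d^2(p,y)}{4\mu}\le-\ip{v}{\ex{q}{y}}=\ip{v}{\ex{q}{p}}\le\frac{\eta r}4 .
\]
So $d(p,y)\le r$, and $\Omega\cap B(p,r)\subset C'$ because $2+\sqrt2<4$.

Now let $q\in\Omega$ and $v\in X(q)$ be arbitrary. If $d(p,q)\le r$, then \eqref{eq:Ygap} gives
\[
\ip{v}{\ex{q}{p}}\le\eta r/4+4r^2/\mu\le5\eta r\le\epsilon .
\]
If $d(p,q)>r$, let $q'$ be the point at distance $r$ from $p$ on the segment joining $p$ to $q$, and let $v'\in X(q')$. By \eqref{eq:mon} for $q$ and $q'$, and by the previous case,
\[
\frac{\langle v,\ex{q}{p}\rangle}{d(p,q)}\le\frac{\langle v',\ex{q'}{p}\rangle}{r}\le5\eta .
\]
Hence $\langle v,\ex{q}{p}\rangle\le5\eta D=\epsilon$, and so $h(p)\le\epsilon$.
\end{proof}

For the lower bound we use the following result, which is \cite[Theorem~3.1]{Wu} after rescaling the metric. See also \cite[Theorem~1.1]{Cris}.

\begin{proposition}\label{pr:wu}
Let $\kappa,R,G>0$ and $0<\tau\le1/64$. There is a dimension in which the hyperbolic space $M$ of curvature $-\kappa^2$, with a base point $o$, has the following property. Suppose that a deterministic algorithm, whose queries return a function value and a subgradient, finds $x$ with $f(x)-\min f\le\tau GR$ for every convex $G$-Lipschitz $f:M\to\mathbb R$ with a minimizer in $B(o,R)$ and every selection of subgradients. Then it makes at least $\kappa R\coth(\kappa R)/(260\tau^2)$ queries in the worst case.
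\end{proposition}

For $X=\partial f$, estimating $f(p)-\min f$ directly from $h(p)$ loses a logarithm. We avoid this loss by appending a short run of the subgradient method.

\begin{theorem}\label{th:lower}
Let $\kappa,D,G>0$ and $\sigma\ge1280$. There is a hyperbolic space of curvature $-\kappa^2$ in which the following holds for $\Omega=B(o,D/2)$. Every deterministic algorithm that finds an $\epsilon$-solution for all regular fields bounded by $G$ on $\Omega$ makes at least $10^{-6}\zeta\sigma^2$ evaluations in the worst case.
\end{theorem}
\begin{proof}
Take the space of Proposition~\ref{pr:wu} for $R=D/2$ and $\tau=20/\sigma\le1/64$, so that $\tau GR=10\epsilon$. Suppose that the algorithm makes at most $n$ evaluations. Let $f$ be as in that proposition, with a minimizer $x^*\in\Omega$. The field $X=\partial f$ is regular and bounded by $G$, so the algorithm returns $p\in\Omega$ with $h(p)\le\epsilon$.

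Let $\gamma:[0,1]\to\Omega$ be the geodesic from $p$ to $x^*$. Since $\ex{\gamma(t)}{p}=-t\gamma'(t)$, every $v\in\partial f(\gamma(t))$ satisfies $-t\langle v,\gamma'(t)\rangle\le\epsilon$. Hence $(f\circ\gamma)'(t)\ge-\epsilon/t$ for almost every $t$. Put $\theta:=e^{-9}$ and $z:=\gamma(\theta)$. Integration over $[\theta,1]$ gives
\[
f(z)-\min f\le9\epsilon,\qquad z\in C:=B(p,\theta D).
\]

Let $m:=\lceil\theta^2\zeta\sigma^2\rceil$ and $s:=\theta D/(G\sqrt{\zeta m})$. Starting from $x_1=p$, set $x_{j+1}:=P_C(\exp_{x_j}(-su_j))$ with $u_j\in\partial f(x_j)$. By Lemma~\ref{lem:step},
\[
d^2(x_{j+1},z)\le d^2(x_j,z)-2s(f(x_j)-f(z))+\zeta s^2G^2 .
\]
Summing, we get $\min_{j\le m}f(x_j)-f(z)\le\theta DG\sqrt{\zeta/m}\le\epsilon$. Thus $n+m$ queries suffice to minimize $f$ within $10\epsilon$. Since $\kappa R\coth(\kappa R)\ge\max\{1,\kappa R\}\ge\zeta/3$, Proposition~\ref{pr:wu} gives
\[
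n+m\ge\frac{\zeta\sigma^2}{3\cdot260\cdot400}>3\cdot10^{-6}\zeta\sigma^2 .
\]
Finally, $m\le(e^{-18}+1280^{-2})\zeta\sigma^2<10^{-6}\zeta\sigma^2$, and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conc}

By Theorem~\ref{th:main}, point-to-set monotone variational inequalities can be solved by explicit steps without convexity of the sets \eqref{eq:half}. Our proofs do not use convexity of the gap function either. Whether that function is convex on Hadamard manifolds was asked at the end of \cite{BBF}. The answer is negative, even under all the assumptions of that paper.

\begin{proposition}
On the hyperbolic plane there are a smooth monotone vector field $X$ and a compact convex set $\Omega$ whose gap function is not convex.
\end{proposition}
\begin{proof}
Use coordinates $(t,b)\in\mathbb R^2$ with metric $\cosh^2b\,dt^2+db^2$, so that $\gamma(t):=(t,0)$ is a unit speed geodesic. The set $\Omega:=\{0\le t\le2,~|b|\le10\}$ is convex, being the intersection of two half-planes and a tubular neighborhood of $\gamma$. The field $X:=\partial/\partial t$ is a Killing field, so \eqref{eq:mon} holds with equality.

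For $q=(s,b)$ and $d=d(\gamma(t),q)$ we have $\cosh d=\cosh(t-s)\cosh b$. Therefore
\[
\ip{X(q)}{\ex{q}{\gamma(t)}}=-\ip{\gamma'(t)}{\ex{\gamma(t)}{q}}=\frac{\partial}{\partial t}\frac{d^2}{2}=d\coth d\,\tanh(t-s).
\]
It follows that $h(\gamma(0))=0$. Taking $q=(0,10)$ gives $h(\gamma(1))\ge10\tanh1>7$. Since $d\le12$ on $\Omega$ when $t=2$, and $d\coth d\le1+d$, we have $h(\gamma(2))\le13$. Hence $2h(\gamma(1))>h(\gamma(0))+h(\gamma(2))$.
\end{proof}

Theorems~\ref{th:hyp} and \ref{th:lower} show that, for $\sigma\ge1280$, the dimension-independent deterministic complexity of finding an $\epsilon$-solution in hyperbolic space has exact order $\zeta\sigma^2$. By Theorem~\ref{th:upper}, the same order is exact over all Hadamard manifolds of curvature at least $-\kappa^2$ whenever $\ln^2\sigma=O(\zeta)$. We have not determined whether the additive term $\sigma^2\ln^2\sigma$ can be removed in variable curvature.

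\end{document}
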